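\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=0mm,topsep=4pt}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\name}[1]{\textbf{\textup{(#1)}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Step-Size Barriers for Runge--Kutta and General Linear\\
Discretizations of Contracting Dynamics in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider all systems, in all dimensions and norms, that contract at rate
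$\lambda$ and have Lipschitz constant $\ell$. We study how the permissible
step size $h$ of a fixed method scales as $\kappa=\ell/\lambda\to\infty$.
An irreducible Runge--Kutta method preserves strong contractivity on this
class for $h\ell$ up to a constant times $\kappa^{-1/m}$, with $m$ a
positive integer, if and only if its expansion coefficients through degree
$m$ are the expected iterated integrals of a random switching signal. A
bound on $h\ell$ independent of $\kappa$ suffices only when no bound is
needed at all. Every $s$-stage Runge--Kutta method of order at least two
has a threshold $h\ell\le(1+o(1))\,s\sqrt{12/\kappa}$, and $s$ implicit
midpoint substeps attain it. Every method of order at least three, implicit
or not, has a threshold $h=O(\lambda/\ell^2)$, like forward Euler, and the
obstruction already occurs in the $\ell_1$- or the $\ell_2$-norm. Both
barriers, the first with its constant doubled, hold in a stronger form for
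all consistent general linear methods that satisfy the root condition: for
small $h\ell$ above the barrier, the method diverges exponentially on a
periodic linear system in the class. This extends the second Dahlquist
barrier to methods with any number of stages.
\end{abstract}

\section{Introduction}

\emph{Problem Description and Motivation:}
A contracting system forgets its initial condition exponentially
fast~\cite{LS98,B}, and a numerical model of it ought to do the same. Often
just two numbers are known about the vector field: a contraction rate
$\lambda$ and a Lipschitz constant $\ell$, measured in a norm that the
application dictates. Their ratio $\kappa=\ell/\lambda$ can be large.
Whatever the norm, forward Euler is contracting for $h\ell$ up to about
$2/\kappa$, and implicit Euler is contracting for every step size
$h$~\cite{DJPB24}. Both are only first-order accurate.

Kawano and Bullo~\cite{KB26} asked when multi-stage Runge--Kutta methods
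preserve strong contractivity. We take up the norm-independent form of
their question. How large a step can a given method take if only $\lambda$
and $\ell$ are known, and how much of that step is lost by asking for
higher order?

\emph{Literature Review:}
In the $\ell_2$-norm, algebraic stability guarantees weak contractivity for
all step sizes, and it is compatible with every order~\cite{BB79,C79,HW96}.
In arbitrary norms, contractivity for all step sizes forces order
one~\cite{S83}; see~\cite{BC78} for the analogous result on positivity.
Kraaijevanger~\cite{K91} found the exact step restriction, the radius of
absolute monotonicity, under a \emph{circle condition}, which says that a
forward Euler step of some given length is nonexpansive. In the $\ell_1$-
and $\ell_\infty$-norms this length can be taken to be
$1/\ell$~\cite{DJPB24}. In general norms it is only of order
$\lambda/\ell^2$, so a finite radius gives no more than the Euler scaling.
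For several classes of problems, stable error propagation is known to force
contractivity~\cite{S84,KS89}.

Within contraction theory, the Euler methods and the reflected resolvent
are analyzed in arbitrary norms in~\cite{DJPB24}; see also~\cite{BCDJ21}.
The paper~\cite{KB26} gives Lipschitz estimates for explicit Runge--Kutta
methods, and separate sufficient conditions for implicit methods in the
$\ell_1$-, $\ell_2$-, and $\ell_\infty$-norms. It does not address
necessity.

The closest recent work is by Gottlieb et al.~\cite{G26}. They show that
the radius of absolute monotonicity of a second-order $s$-stage method is
at most $2s$, by relating such methods to absorbing Markov chains. They
also show that a third-order Runge--Kutta method with nonnegative
coefficients cannot be algebraically stable. Proposition~\ref{prop:C} below
is a quantitative counterpart of the latter result for general linear
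methods. Its proof builds on the positive-real argument behind Dahlquist's
second barrier~\cite{D63}, by which an A-stable linear multistep method has
order at most two, and at order two an error constant of modulus at least
$1/12$.

\emph{Contributions:}
Let $r_*(\kappa)$ be the value of $h\ell$ up to which a Runge--Kutta method
is strongly contracting for all systems with ratio $\kappa$, in all norms.

First, we give a necessary and sufficient condition. For an irreducible
method and an integer $m\ge1$, we have $r_*\gtrsim\kappa^{-1/m}$ exactly
when one step agrees, through degree $m$, with an average of exact flows of
a switched linear system (Theorem~\ref{thm:exact}). Moreover, $r_*$ stays
away from zero only if it is infinite (Theorem~\ref{thm:rigid}). Every
exponent $1/m$ occurs, already among the $\theta$-methods.

Second, we prove two barriers for all consistent $s$-stage general linear
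methods that satisfy the root condition (Theorem~\ref{thm:glm}). As long as
$h\ell$ is below a method-dependent constant, a method of order at least
two diverges on some contracting system once $h\ell$ exceeds
$(2+o(1))s\sqrt{12/\kappa}$. A method of order at least three does so once
$h$ exceeds a constant times $\lambda/\ell^2$. Since the numerical solution
grows exponentially, measuring it in another norm does not help.

Third, we determine the growth order of $r_*$ for every irreducible
Runge--Kutta method of order at least two, together with the best constant
(Theorem~\ref{thm:rk}). The best possible thresholds are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
order & best threshold for $h\ell$ as $\kappa\to\infty$ & attained by\\
\hline
$1$ & $\infty$ (known) & implicit Euler\\
$2$ & $(1+o(1))\,s\sqrt{12/\kappa}$ & $s$ implicit midpoint substeps\\
$\ge3$ & $\asymp1/\kappa$ & every method with nonnegative weights\\
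\hline
\end{tabular}
\end{center}

All results are worst-case statements for a fixed method with constant step
size. As in~\cite{KB26}, nothing is assumed about how fast the Jacobian
varies. The divergent systems are time-periodic and may have large
dimension. Convergence to the equilibrium of a time-invariant system is a
weaker requirement, and it can hold for larger steps~\cite{BCDJ21}.

\emph{Organization:}
Section~\ref{sec:setup} defines the threshold. Section~\ref{sec:rk}
contains the exact conditions, Section~\ref{sec:bar} the barriers, and
Section~\ref{sec:con} the questions left open. Proofs are collected in the
appendices.

\emph{Notation:}
We write $\one$ for a vector of ones, $I$ for an identity matrix, and $[b]$
for the diagonal matrix with diagonal $b$. Inequalities between vectors or
matrices are entrywise. The log norm is
$\mu(Z)=\lim_{t\downarrow0}(\|I+tZ\|-1)/t$; thus $\mu(Z)\le0$ if and only
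if $\|e^{tZ}\|\le1$ for all $t\ge0$. The relation $a\gtrsim b$ means
$\liminf_{\kappa\to\infty}a/b>0$, and $a\asymp b$ means that it holds in
both directions. Implied constants may depend on the method. The tensor
power $X^{\otimes L}$ of a normed space carries the projective norm, except
that powers of $\ell_1$-, $\ell_2$-, and $\ell_\infty$-spaces carry the
norm of the same type. In each case the norms of vectors, functionals, and
matrices are multiplicative under Kronecker products.

\section{Problem Setup}\label{sec:setup}

For $0<\lambda<\ell$, let $\mathcal F(\lambda,\ell)$ be the class of all
systems
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad \mathsf{osLip}(f)\le-\lambda,\qquad
\mathsf{Lip}(f)\le\ell,
\end{equation}
with continuous $f$, on all finite-dimensional real normed spaces. Here
$\mathsf{Lip}$ and $\mathsf{osLip}$ are the Lipschitz and one-sided
Lipschitz constants in $x$. For Lipschitz $f$, the two bounds are
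equivalent to $\mu(D_xf)\le-\lambda$ and $\|D_xf\|\le\ell$ for every $t$
and almost every $x$~\cite[Lemma 7]{DJPB24}. Throughout,
\[
\kappa:=\ell/\lambda,\qquad r:=h\ell,\qquad \eps:=h\lambda=r/\kappa .
\]
A matrix $Z$ on a normed space is \emph{admissible} if $\mu(Z)\le-\eps$ and
$\|Z\|\le r$. The admissible matrices form a compact convex set.

An $s$-stage Runge--Kutta method $(A,b)$, with $b^\top\one=1$ and
$c:=A\one$, reads
\begin{equation}\label{eq:rk}
y_i=x_k+h\sum_{j=1}^s a_{ij}f(t_k+c_jh,y_j),\qquad
x_{k+1}=x_k+h\sum_{i=1}^s b_if(t_k+c_ih,y_i),
\end{equation}
where $t_k=kh$. It is \emph{well-defined} if the stage equations are
uniquely solvable.

\begin{defn}\name{Contractivity Threshold}
Let $\rho(h)$ be the supremum over $\mathcal F(\lambda,\ell)$ of the
Lipschitz constant of $x_k\mapsto x_{k+1}$. Let $h_*\in[0,\infty]$ be the
largest number such that, for $0<h<h_*$, the method is well-defined on
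$\mathcal F(\lambda,\ell)$ and $\rho(h)<1$. The \emph{contractivity
threshold} is $r_*(\kappa):=\ell h_*$. By rescaling time, it depends on
$\lambda$ and $\ell$ only through $\kappa$.
\end{defn}

\begin{defn}\name{Divergence}\label{def:div}
A method \emph{diverges} at $(\eps,r)$ if there are a normed space and a
continuous function $Z(\tau)$, with admissible values and an integer period
$N$, with the following property. On the system $\dot x=h^{-1}Z(t/h)x$,
which belongs to $\mathcal F(\lambda,\ell)$, the method is well-defined and
its transition matrix over $N$ steps has spectral radius greater than one.
\end{defn}

For a Runge--Kutta method, divergence implies $\rho(h)>1$.

For a word $w=i_1\cdots i_k$ of length $|w|=k$ in the letters $1,\dots,s$,
and a tuple of matrices $Z=(Z_1,\dots,Z_s)$, put
\[
K_w:=b_{i_1}a_{i_1i_2}\cdots a_{i_{k-1}i_k},\qquad
Z_w:=Z_{i_1}\cdots Z_{i_k},\qquad K(Z):=\sum_wK_wZ_w .
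\]
The empty word contributes $I$. The stability function is
$R(z)=1+zb^\top(I-zA)^{-1}\one$, which equals $K(z,\dots,z)$ for small $z$.

The method is \emph{irreducible} if two conditions hold. Every letter
occurs in some word with $K_w\ne0$, and there is no partition of the stages
into fewer than $s$ groups such that $A$ preserves the space of vectors
that are constant on the groups. Any method can be made irreducible by
deleting and merging stages~\cite[Section IV.12]{HW96}.

\begin{lem}\name{Reduction to Matrices}\label{lem:lin}
Let $r\|A\|_\infty<1$. Then \eqref{eq:rk} is well-defined and
$\rho(h)\le\sup\|K(Z)\|$, where the supremum is over all normed spaces and
all tuples of admissible matrices. For an irreducible method equality
holds, even if $\rho(h)$ is computed over smooth time-invariant systems
only.
\end{lem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\section{Runge--Kutta Methods}\label{sec:rk}

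\subsection{Contractivity Preservation}

A \emph{switching signal} of duration $T\ge0$ is a measurable map $\sigma$
from $[0,T]$ to the probability simplex in $\bR^s$. The transition matrix
of $\dot x=\sum_i\sigma_i(t)Z_ix$ over $[0,T]$ is
\[
\Phi(Z)=\sum_wS_wZ_w,\qquad
S_{i_1\cdots i_k}:=\int_{T>t_1>\dots>t_k>0}
\sigma_{i_1}(t_1)\cdots\sigma_{i_k}(t_k)\,dt .
\]
We have $S_w\ge0$ and $\sum_{|w|=k}S_w=T^k/k!$. If $\mu(Z_i)\le-\eps\le0$
and $\|Z_i\|\le r$ for all $i$, then Coppel's inequality and iteration of
the integral equation give
\begin{equation}\label{eq:flow}
\|\Phi(Z)\|\le e^{-\eps T},\qquad
\Bigl\|\Phi(Z)-\sum_{|w|\le m}S_wZ_w\Bigr\|\le\frac{(rT)^{m+1}}{(m+1)!}.
\end{equation}
We identify a signal with the family $(S_w)_w$. A \emph{random signal} is a
probability distribution on the set of these families; its duration is
random too.

\begin{defn}\name{Switching Order}
The \emph{switching order} $q\in\{0,1,\dots,\infty\}$ of $(A,b)$ is the
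supremum of the integers $m$ for which some random signal satisfies
\begin{equation}\label{eq:mom}
\E S_w=K_w\qquad\text{for all }|w|\le m .
\end{equation}
\end{defn}

The mean of an integrable random vector lies in the convex hull of its
values. Hence the signal in \eqref{eq:mom} may be assumed to take finitely
many values. Clearly $q\ge1$ if and only if $b\ge0$. The idea of matching
expected iterated integrals is familiar from cubature on Wiener
space~\cite{LV04}.

By \eqref{eq:flow}, an average of switched flows is nonexpansive in any
norm in which the $Z_i$ are admissible. The next theorem says that
closeness to such an average is also necessary for contractivity.

\begin{thm}\name{Exact Condition for Contractivity Preservation}
\label{thm:exact}
For an irreducible Runge--Kutta method and an integer $m\ge1$,
\[
r_*(\kappa)\gtrsim\kappa^{-1/m}\quad\Longleftrightarrow\quad q\ge m .
\]
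The implication from right to left does not need irreducibility.
\end{thm}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

To treat $q=\infty$, define
\[
A_\xi:=(I+\xi A)^{-1}A,\qquad b_\xi^\top:=b^\top(I+\xi A)^{-1},\qquad
e_\xi:=(I+\xi A)^{-1}\one .
\]

\begin{thm}\name{Rate-Independent Step Sizes}\label{thm:rigid}
For an irreducible Runge--Kutta method, the following are equivalent:
\begin{enumerate}
\item $\inf_{\kappa>1}r_*(\kappa)>0$;
\item $q=\infty$;
\item for all $\xi>0$, the matrix $I+\xi A$ is invertible, and $A_\xi$,
$b_\xi$, $e_\xi$, $R(-\xi)$ are nonnegative;
\item $r_*(\kappa)=\infty$ for all $\kappa>1$.
\end{enumerate}
In that case $\rho(h)=R(-h\lambda)$ for every $h>0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

Condition (iii) says that the radius of absolute monotonicity is infinite,
and its sufficiency goes back to~\cite{K91}. The new point is that the much
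weaker property (i) already implies it.

For many methods, a failure of contractivity cannot be blamed on the choice
of norm. The following result is in the spirit of~\cite{S84,KS89}.

\begin{prop}\name{Expansion Implies Divergence}\label{prop:div}
Suppose that the nodes $c_i$ of a Runge--Kutta method are distinct modulo
one. There is $r_0>0$ such that, for $r\le r_0$, the method diverges at
$(\eps,r)$ if and only if $\rho(h)>1$.
\end{prop}
\begin{proof}See Appendix~\ref{app:div}.\end{proof}

\subsection{Example}

The $\theta$-method has $s=1$, $A=\theta$, and $b=1$. Between forward Euler
at $\theta=0$ and implicit Euler at $\theta=1$, its threshold passes
through infinitely many regimes.

\begin{prop}\name{Thresholds of the $\theta$-Method}\label{prop:theta}
For every integer $j\ge1$,
\[
r_*\asymp\kappa^{-1/(2j-1)}\ \text{ if }\ \frac{j-1}{j}<\theta<\frac{j}{j+1},
\qquad
r_*\asymp\kappa^{-1/(2j)}\ \text{ if }\ \theta=\frac{j}{j+1}.
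\]
\end{prop}
\begin{proof}See Appendix~\ref{app:theta}.\end{proof}

For instance, $\theta=1/2$, $3/5$, $2/3$ give $\kappa^{-1/2}$,
$\kappa^{-1/3}$, $\kappa^{-1/4}$. These restrictions are invisible in the
$\ell_1$-, $\ell_2$-, and $\ell_\infty$-norms, where each of the three
methods allows steps of order $1/\ell$.

\section{Order Barriers}\label{sec:bar}

\subsection{General Linear Methods}

A general linear method~\cite{Bu06} with $s$ stages carries $\nu$ vectors,
stacked as $x_k$, from one step to the next. With Kronecker factors
suppressed, it reads
\begin{equation}\label{eq:glm}
y=Ux_k+hAF,\qquad x_{k+1}=Vx_k+hBF,\qquad F_i=f(t_k+c_ih,y_i).
\end{equation}
We make two assumptions.
\begin{itemize}
\item \emph{Consistency:} there are $u,v\in\bR^\nu$ with $Vu=u$,
$Uu=\one$, $B\one+Vv=u+v$, and $c=A\one+Uv$.
\item \emph{Root condition:} the eigenvalues of $V$ lie in the closed unit
disc, and those on the unit circle are algebraically simple.
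\end{itemize}
These cover all methods \eqref{eq:rk} and all consistent zero-stable linear
multistep methods. Definition~\ref{def:div} applies without change. Define
$p$ and $b$ by $p^\top V=p^\top$, $p^\top u=1$, and $b^\top:=p^\top B$.
Then $b^\top\one=1$.

Let $\zeta(z)$ be the eigenvalue of $M(z):=V+zB(I-zA)^{-1}U$ with
$\zeta(0)=1$. For a Runge--Kutta method, $\zeta=R$. We say that the method
has \emph{order at least two} if
\begin{equation}\label{eq:C}
\log\zeta(z)=z+Cz^3+O(z^4),
\end{equation}
and \emph{order at least three} if moreover the error constant $C$ is zero.
These conditions concern only the scalar linear test equation, so they
follow from the classical order conditions.

\begin{thm}\name{Barriers for General Linear Methods}\label{thm:glm}
Consider a consistent $s$-stage method \eqref{eq:glm} that satisfies the
root condition.
\begin{enumerate}
\item If it has order at least three, there are $c_0,r_0>0$ such that it
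diverges whenever
\begin{equation}\label{eq:range}
c_0/\kappa\le h\ell\le r_0 .
\end{equation}
Either this happens in the $\ell_2$-norm, or it happens in both the
$\ell_1$- and the $\ell_\infty$-norm.
\item If it has order at least two, then for every $\eta>0$ there is
$r_0>0$ such that it diverges whenever
$(2+\eta)\,s\sqrt{12/\kappa}\le h\ell\le r_0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:glm}.\end{proof}

The proof rests on a kernel that records how two sampling times interact.
Label stage $i$ of step $k\in\bZ$ by $a=(k,i)$. It has time $\tau_a:=k+c_i$
and weight $b_a:=b_i$. The coefficient with which the slope at stage
$a'=(k',j)$ enters stage $a$ is
\[
g_{aa'}:=\begin{cases}
(UV^{k-k'-1}B)_{ij},&k>k',\\ a_{ij},&k=k',\\ 0,&k<k'.\end{cases}
\]
For stage times $\tau,\tau'$, put
\[
W(\tau,\tau'):=\sum_{\tau_a=\tau}\ \sum_{\tau_{a'}=\tau'}b_a\,g_{aa'} .
\]
Consider the two sign conditions
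\begin{align}
&W(\tau,\tau')\ge0&&\text{whenever }\tau<\tau',\tag{P1}\label{P1}\\
&\textstyle\sum_{\tau,\tau'}W(\tau,\tau')\,\xi_\tau\xi_{\tau'}\ge0
&&\text{for all finitely supported real }\xi.\tag{P2}\label{P2}
\end{align}

\begin{prop}\name{Necessity of the Sign Conditions}\label{prop:sign}
Assume consistency and the root condition. If \eqref{P1} fails, the method
diverges in the $\ell_1$- and $\ell_\infty$-norms on a range of the form
\eqref{eq:range}. If \eqref{P2} fails, it does so in the $\ell_2$-norm.
\end{prop}
\begin{proof}See Appendix~\ref{app:sign}.\end{proof}

\begin{prop}\name{Lower Bound on the Error Constant}\label{prop:C}
Assume consistency, the root condition, and order at least two. If
\eqref{P1} and \eqref{P2} hold, then $C\ge1/(12s^2)$.
\end{prop}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

For $s=1$, condition \eqref{P1} holds automatically, and the bound is
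Dahlquist's constant $1/12$.

\subsection{Sharp Thresholds for Runge--Kutta Methods}

\begin{thm}\name{Classification and Optimality}\label{thm:rk}
Every $s$-stage Runge--Kutta method of order at least two satisfies
\begin{equation}\label{eq:sharp}
\limsup_{\kappa\to\infty}\sqrt\kappa\,r_*(\kappa)\le\sqrt{12}\,s .
\end{equation}
For $s$ implicit midpoint substeps of length $h/s$, the limit exists and
equals $\sqrt{12}\,s$. An irreducible method of order at least two falls
into exactly one of three cases:
\begin{enumerate}
\item $q=0$, and $r_*(\kappa)=0$ for all large $\kappa$;
\item $q=1$, and $r_*\asymp\kappa^{-1}$;
\item $q=2$, and $r_*\asymp\kappa^{-1/2}$.
\end{enumerate}
Case \textup{(iii)} does not occur at order three or higher.
\end{thm}
\begin{proof}See Appendix~\ref{app:rk}.\end{proof}

\subsection{Examples}

\subsubsection{Classical High-Order Methods}
The Gauss and Radau methods with $s\ge2$ have positive weights and order at
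least three. So does the classical explicit fourth-order method. By
Theorems~\ref{thm:exact} and~\ref{thm:glm}, all of them have
$h_*\asymp\lambda/\ell^2$. Thus, at order three and beyond, solving
implicit stage equations improves the threshold by at most a constant
factor.

\subsubsection{Diagonally Implicit Methods}
Let $A$ be lower triangular, let the order be at least two, and put
$D:=[b]A+A^\top[b]$. Then $q=2$ if and only if $D\one=b$ and $D$ is
completely positive, that is, $D=\sum_kv_kv_k^\top$ with nonzero $v_k\ge0$.

Indeed, suppose that \eqref{eq:mom} holds with $m=2$. Then
$D_{ij}=\E(S_{ij}+S_{ji})=\E S_iS_j$. Also $\E T=\E T^2=1$, so $T=1$ and
$D\one=b$. Conversely, with probability $(\one^\top v_k)^2$, run the modes
$1,\dots,s$ in this order for the times $v_k/\one^\top v_k$. This random
signal satisfies \eqref{eq:mom} with $m=2$.

\section{Conclusion}\label{sec:con}

When only the contraction rate and the Lipschitz constant are known, an
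irreducible Runge--Kutta method preserves contractivity in all norms to the
extent that it imitates an average of switched flows. Accuracy limits this
imitation. Order two allows at best $h\ell\sim s\sqrt{12/\kappa}$, and
order three allows only the scaling of forward Euler. General linear
methods that satisfy the root condition do not improve either exponent.

Three questions remain open. For a general first-order method,
Theorem~\ref{thm:exact} decides each bound $r_*\gtrsim\kappa^{-1/m}$, but
it does not exclude intermediate exponents. We do not know whether the
factor two in Theorem~\ref{thm:glm}(ii) can be removed. Finally, we do not
know the smallest dimension in which divergence occurs.

\appendix

\section{Proofs of Results in Sections~\ref{sec:setup} and~\ref{sec:rk}}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

The stage equations are a fixed-point problem with contraction factor
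$r\|A\|_\infty$, so the method is well-defined. For any $t,y,y'$, there is
an admissible $Z$ with $h(f(t,y)-f(t,y'))=Z(y-y')$. For smooth $f$, take
the average of $hD_xf$ along the segment. In general, mollify $f$ and use
compactness. The difference of two numerical solutions therefore satisfies
linear stage equations with admissible $Z_i$. By the Neumann series, one
step multiplies it by $K(Z)$. This proves the inequality.

Now let the method be irreducible. We first separate the stages, as
in~\cite{HS81}. Consider smooth $g:\bR\to\bR$ with $-\ell<\inf g'$ and
$\sup g'<-\lambda$. Choose one for which the solution $z\in\bR^s$ of
$z=hAg(z)$ has as many distinct entries as possible. Let $E$ be the space
of vectors that are constant on the level sets of $z$. Given $e\in E$, add
to $g$ a small multiple of a smooth compactly supported function that
equals $e_i$ near $z_i$. Distinct entries remain distinct, so by maximality
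the perturbed solution stays in $E$. Differentiation gives $Je\in E$, where
\[
J:=(I-hAD)^{-1}hA,\qquad D:=[g'(z)].
\]
Since $DE\subset E$ and $hA=J(I+DJ)^{-1}$, we get $AE\subset E$. By
irreducibility, the $z_i$ are distinct.

Take matrices $G_i$ with $\mu(G_i)<-\lambda$ and $\|G_i\|<\ell$. The tuples
$Z=hG$ of this kind are dense among admissible tuples. Let $\hat G$ be a
smooth function on $\bR$ with bounded derivative, with values in the convex
hull of the $G_i$, and with $\hat G(z_i)=G_i$. Let $\psi$ be a smooth
compactly supported function with values in $[0,1]$, equal to one near the
origin, and satisfying $\|x\|\,\|D\psi(x)\|\le\eta$. A slowly varying
function of $\log\|x\|_2$ will do. Define
\[
f(x,x'):=\bigl(G_1x+\psi(x)(\hat G(x')-G_1)x,\ g(x')\bigr),\qquad x'\in\bR,
\]
and use the norm $\max\{\|x\|,|x'|/\eta'\}$.

The Jacobian of $f$ is a block diagonal matrix plus an error. The blocks
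are a convex combination of the $G_i$ and the number $g'(x')$. The error is
uniformly as small as we wish if first $\eta$ and then $\eta'$ are small.
Hence $f$ satisfies \eqref{eq:sys}. Starting from $(0,0)$, the stages are
$(0,z_i)$, and the Jacobians there are $\operatorname{diag}(G_i,g'(z_i))$.
So the derivative of the step has the diagonal block $K(hG)$, and
$\rho(h)\ge\|K(hG)\|$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We use the following compactness property. The families $(S_w)_w$ with
$T\le T_0$ form a compact set in the product topology. To see this, extend
the signals by zero to $[0,T_0]$ and pass to a weak-$*$ convergent
subsequence; the iterated integrals converge by induction on $|w|$.
Consequently, a sequence of random signals with bounded $\E T$ has a
subsequence that converges in law. If $T^m$ is uniformly integrable, the
means $\E S_w$ with $|w|\le m$ converge to those of the limit.

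The next lemma extracts a random signal from contractivity. The norm in its
proof is generated by an orbit, as in the theory of the joint spectral
radius~\cite{RS60}.

\begin{lem}\label{lem:extract}
Fix an irreducible method and an integer $m\ge1$. Suppose that $r$ is
small, $\eps\le r/2$, and $\rho(h)\le1$. Put $\delta:=\eps+r^{m+1}$. Then
some random signal satisfies
\[
r^{m+1}\,\E T^{m+1}=O(\delta),\qquad
r^{|w|}(\E S_w-K_w)=O(\delta)\quad\text{for }|w|\le m .
\]
\end{lem}

\begin{proof}
Consider the space with basis $\{\mathbf e_w:|w|\le m\}$. Let
$N_i\mathbf e_w:=\mathbf e_{iw}$ if $|w|<m$, and $N_i\mathbf e_w:=0$ if
$|w|=m$. On the direct sum of $\bR^{m+2}$ and this space, define
\[
G_i:=\operatorname{diag}(0,-1,\dots,-m-1)\oplus(N_i-I),\qquad
x_0:=\one\oplus\mathbf e_\emptyset .
\]
For each signal,
\[
\Phi(G)x_0=(e^{-jT})_{j=0}^{m+1}\oplus e^{-T}\sum_{|w|\le m}S_w\mathbf e_w .
\]
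These vectors form a bounded set $\mathcal O$, which is mapped into itself
by $e^{tG_i}$ for $t\ge0$. Hence its span is invariant under each $G_i$. On
this span, the gauge of the absolutely convex hull of $\mathcal O$ is a
norm with $\mu(G_i)\le0$ and $\|x_0\|\le1$.

Put $t:=r/(2\max_i\|G_i\|)$. The matrices $tG_i-\eps I$ are admissible.
Lemma~\ref{lem:lin} and the Lipschitz continuity of $K$ near zero give
$\|K(tG)\|\le1+O(\eps)$. Thus $K(tG)x_0$ is a finite combination of points
of $\mathcal O$ with coefficients $\alpha_k$ satisfying
$\sum|\alpha_k|\le1+O(\eps)$. The coordinate $j=0$ shows that
$\sum\alpha_k=1$, so the negative coefficients have total size $O(\eps)$.
Discard them, normalize the rest, and rescale time by $t$. We obtain a
random signal with
\begin{equation}\label{eq:rep}
K(tG)x_0=\E\,\Phi(tG)x_0+O(\delta).
\end{equation}

In particular, $\E e^{-jtT}=R(-jt)+O(\delta)$ for $0\le j\le m+1$. Taking
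the difference of order $m+1$ in $j$ gives
\[
\E(1-e^{-tT})^{m+1}=O(\delta).
\]
So the event $tT>1$ has probability $O(\delta)$. On this event, replace the
signal by the one of duration zero. Then \eqref{eq:rep} still holds, and
$\E(tT)^{m+1}=O(\delta)$. Expanding \eqref{eq:rep} by means of
\eqref{eq:flow} yields
\[
\sum_{|w|\le m}t^{|w|}(\E S_w-K_w)\,G_wx_0=O(\delta).
\]
The second component of $G_wx_0$ is $\mathbf e_w$ plus a combination of
shorter words. These vectors are therefore linearly independent, and each
coefficient is $O(\delta)$.
\end{proof}

(Sufficiency) Choose a finitely valued random signal satisfying
\eqref{eq:mom}. It has $\E T=b^\top\one=1$. By \eqref{eq:flow}, for
admissible $Z_i$ and small $r$,
\[
\|K(Z)\|\le\E e^{-\eps T}+O(r^{m+1})\le1-\frac r{2\kappa}+O(r^{m+1}).
\]
The right side is less than one if $r^m\kappa$ is below a suitable positive
constant. Now apply Lemma~\ref{lem:lin}.

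(Necessity) Suppose that $r_*>\gamma\kappa^{-1/m}$ for some $\gamma>0$ and
all large $\kappa$. Take $r=\gamma\kappa^{-1/m}$, so that
$\eps=O(r^{m+1})$. Lemma~\ref{lem:extract} gives random signals for which
$\E T^{m+1}$ is bounded and $\E S_w\to K_w$ for $|w|\le m$. A subsequential
limit satisfies \eqref{eq:mom}. \qed

\medskip
We record a variant for later use. Suppose that an irreducible method has
$\limsup\kappa^{1/m}r_*=\infty$. Then there is a sequence with $r\to0$,
$\eps=o(r^{m+1})$, and $\rho(h)<1$. Along it, Lemma~\ref{lem:extract} with
$m+1$ in place of $m$ gives random signals such that
\begin{equation}\label{eq:star}
\E S_w-K_w=o(r^{m+1-|w|})\quad\text{for }|w|\le m+1,\qquad
\E T^{m+2}=o(1/r).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Clearly (iv) implies (i), and (i) implies (ii) by Theorem~\ref{thm:exact}.
Whenever $I+\xi A$ is invertible, \eqref{eq:rk} is equivalent to
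\begin{equation}\label{eq:shift}
y=e_\xi x_k+A_\xi(\xi y+hF),\qquad
x_{k+1}=R(-\xi)x_k+b_\xi^\top(\xi y+hF),
\end{equation}
where $F_i=f(t_k+c_ih,y_i)$. Also,
\begin{equation}\label{eq:res}
(I+\xi A)^{-1}=I-\xi A_\xi,\qquad \xi A_\xi\one=\one-e_\xi .
\end{equation}

((ii) implies (iii)) By compactness, a single random signal satisfies
$\E S_w=K_w$ for all $w$. If $b_i=\E S_i$ were zero, then $K_w$ would
vanish for every word containing $i$. So irreducibility gives $b_i>0$ for
all $i$.

For small $Z$ and $\xi$, absolute convergence gives
$K(Z_1-\xi I,\dots,Z_s-\xi I)=\E[e^{-\xi T}\Phi(Z)]$. Expand the left side
using \eqref{eq:shift}, and compare coefficients by taking $Z_i$ to be a
small multiple of the matrix $N_i$ above. We find
\[
R(-\xi)=\E e^{-\xi T},\quad
(b_\xi)_i(e_\xi)_i=\E[e^{-\xi T}S_i],\quad
(b_\xi)_i(A_\xi)_{ij}(e_\xi)_j=\E[e^{-\xi T}S_{ij}].
\]
By analyticity, these identities hold on $[0,\xi_0)$, where $\xi_0$ is the
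first positive value at which $I+\xi A$ is singular, or $\infty$ if there
is none. The middle expectation is positive. So the entries of $b_\xi$ and
$e_\xi$, which are positive at $\xi=0$, stay positive, and therefore
$A_\xi\ge0$. By \eqref{eq:res}, $(I+\xi A)^{-1}$ is bounded on $[0,\xi_0)$.
Hence $\xi_0=\infty$.

((iii) implies (iv)) Fix $h>0$. By~\cite[Lemma 19]{DJPB24}, the map
$y\mapsto y+(h/\xi)f(t,y)$ has Lipschitz constant at most
\[
\gamma_\xi:=e^{-\eps/\xi}+e^{r/\xi}-1-r/\xi .
\]
As $\xi\to\infty$, we have $\xi(1-\gamma_\xi)\to\eps$, so $\gamma_\xi<1$
for large $\xi$. The nonnegative matrix $\xi A_\xi$ has row sums at most
one. Thus the first equation in \eqref{eq:shift} is a contractive
fixed-point problem, and the method is well-defined.

All coefficients in \eqref{eq:shift} are nonnegative. So the Lipschitz
constant of a step is at most its value for the scalar problem with
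$\xi y+hF=\xi\gamma_\xi y$, which is $R(-\xi(1-\gamma_\xi))$. Letting
$\xi\to\infty$ gives $\rho(h)\le R(-\eps)$, and $f=-\lambda x$ gives
equality. Finally, $R(-\eps)=1-\eps\,b_\eps^\top\one<1$, because $b_\eps$
is nonnegative and nonzero. \qed

\subsection{Proof of Proposition~\ref{prop:div}}\label{app:div}

Suppose that $\rho(h)>1$ and that the method does not diverge. The times
$k+c_i$ are pairwise distinct. By linear interpolation, every periodic
sequence of admissible tuples is therefore sampled from a periodic system.
Hence every product of matrices $K(Z)$, with admissible tuples on a common
space, has spectral radius at most one. Its trace is then bounded in
modulus by the dimension.

By Lemma~\ref{lem:lin}, there are an admissible tuple $Z$ on a space $X$, a
unit vector $x$, and a unit functional $\varphi$ with
$\varrho:=\varphi(K(Z)x)>1$. On $X^{\otimes L}$, let $Z$ act on each factor
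in turn. These $L$ steps produce $K(Z)^{\otimes L}$.

The rank-one matrix $P:=x^{\otimes L}\varphi^{\otimes L}$ has norm one, and
$P^2=\alpha P$ with $|\alpha|\le1$. Put $z_0:=-(r+\eps)/2$ and
$\gamma:=(r-\eps)/2$. Both $z_0I$ and $z_0I+\gamma P$ are admissible, and
\[
R(z_0I+\gamma P)-R(z_0I)=\gamma P\int_0^1R'(z_0+t\gamma\alpha)\,dt .
\]
The integral is at least $1/2$ if $r$ is small. So $P$ is a combination of
two one-step matrices, with coefficients of total size at most $4/\gamma$.
For all $k$, it follows that
\[
\varrho^{Lk}=\tr\bigl[(P\,K(Z)^{\otimes L})^k\bigr]\le(4/\gamma)^k(\dim X)^L .
\]
Thus $\varrho^L\le4/\gamma$ for every $L$, which is impossible. The
converse implication is immediate. \qed

\subsection{Proof of Proposition~\ref{prop:theta}}\label{app:theta}

For $s=1$, a signal is determined by its duration. Condition \eqref{eq:mom}
says that $\E P(T)=\mathcal L(P)$ for all polynomials $P$ of degree at most
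$m$, where
\[
\mathcal L(P):=\frac1\theta\Bigl(\int_0^\infty P(\theta t)e^{-t}\,dt
-(1-\theta)P(0)\Bigr).
\]
The Laguerre polynomials are orthonormal for the weight $e^{-t}$ and equal
one at zero. Hence the minimum of $\int_0^\infty P(\theta t)^2e^{-t}dt$
over $\deg P\le k$ and $P(0)=1$ is $1/(k+1)$.

In both cases of the proposition, $1-\theta<1/j$. So $\mathcal L(P^2)>0$
for nonzero $P$ of degree less than $j$. Also $\mathcal L(TP^2)>0$ for
every nonzero $P$. Therefore $\mathcal L$ has a $j$-point Gauss rule with
positive nodes and weights. It is exact through degree $2j-1$, so
$q\ge2j-1$. Its node polynomial $P_j$ minimizes $\mathcal L(P^2)$ among
monic polynomials of degree $j$.

If $\theta<j/(j+1)$, then $\mathcal L(P_j^2)<0$. So \eqref{eq:star} cannot
hold with $m=2j-1$, and $r_*=O(\kappa^{-1/(2j-1)})$.

If $\theta=j/(j+1)$, then $\mathcal L(P_j^2)=0$. The rule is then exact
through degree $2j$, so $q\ge2j$. Suppose that \eqref{eq:star} held with
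$m=2j$. Then $\E P_j(T)^2=o(r)$ and $\E[T^2P_j(T)^2]=o(1/r)$, so
$\E[TP_j(T)^2]\to0$ by the Cauchy--Schwarz inequality. But \eqref{eq:star}
also gives $\E[TP_j(T)^2]\to\mathcal L(TP_j^2)>0$. Hence
$r_*=O(\kappa^{-1/(2j)})$.

Theorem~\ref{thm:exact} supplies the matching lower bounds. \qed

\section{Proofs of Results in Section~\ref{sec:bar}}

\subsection{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

We first adapt the tensor construction to methods with memory. Fix an
integer $d\ge1+\max_i|c_i|$. A \emph{block} of length $N$ on a space $X$ is
a continuous function $Z(\tau)$ with admissible values that equals
$-\eps I$ outside $(d,N-d)$. Its \emph{propagator} $\mathcal K$ is the
transition matrix of the steps $0,\dots,N-1$, acting on $\bR^\nu\otimes X$.
By the choice of $d$, concatenating blocks multiplies their propagators.

Given a unit vector $x$ and a unit functional $\varphi$ with
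$\varphi(x)=1$, put
\[
\mathcal T:=(I\otimes\varphi)\,\mathcal K\,(I\otimes x)\in\bR^{\nu\times\nu}.
\]
Let $u_\eps$ and $p_\eps$ be right and left eigenvectors of $M(-\eps)$ for
$\zeta(-\eps)$. Normalize them so that $p_\eps^\top u_\eps=1$ and
$(u_\eps,p_\eps)\to(u,p)$ as $\eps\to0$.

For $N\ge N_0:=4d+2$, let $\chi_N$ equal one on $[d+1,N-d-1]$, vanish
outside $(d,N-d)$, and be affine on the two remaining intervals. For a
small complex number $z$, the scalar function $-\eps+\chi_N(\tau)z$ has the
propagator
\begin{equation}\label{eq:prop}
M_2\,M(z-\eps)^{N-N_0}M_1 .
\end{equation}
Here $M_1$ and $M_2$ describe the first and last $2d+1$ steps. They do not
depend on $N$, and they tend to $V^{2d+1}$ as $z,\eps\to0$.

\begin{lem}\label{lem:amp}
Let $r$ be small. Suppose that the method does not diverge at $(\eps,r)$ on
any tensor power of $X$. Then, for every block on $X$, the function
$z\mapsto p_\eps^\top(zI-\mathcal T)^{-1}u_\eps$ has no pole in $|z|>1$.
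\end{lem}

\begin{proof}
On $X^{\otimes L}$, apply the block to each factor in turn, and call the
resulting propagator $\mathcal K_L$. Each factor is used only once, so
\[
(I\otimes\varphi^{\otimes L})\,\mathcal K_L\,(I\otimes x^{\otimes L})
=\mathcal T^L .
\]
The matrix $P:=x^{\otimes L}\varphi^{\otimes L}$ is a projection of norm
one. With $\gamma:=(r-\eps)/2$, the function
$-\eps I-\gamma\chi_{N_0+j}(\tau)(I-P)$ is a block for each $j\ge0$. By
\eqref{eq:prop}, its propagator is
\begin{equation}\label{eq:reset}
M(-\eps)^{N_0+j}\otimes P+M_2M(-\eps-\gamma)^jM_1\otimes(I-P).
\end{equation}

For small $r$, the number $\zeta(-\eps)$ is a simple nonzero eigenvalue of
$M(-\eps)$. Since $\zeta'(0)=1$, it is not an eigenvalue of
$M(-\eps-\gamma)$. So there is a polynomial $\psi$ with
\[
\psi(M(-\eps-\gamma))=0,\qquad
M(-\eps)^{N_0}\psi(M(-\eps))=u_\eps p_\eps^\top .
\]
Hence $\Pi:=u_\eps p_\eps^\top\otimes P$ is a linear combination of the
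propagators \eqref{eq:reset}. The sum $\Gamma$ of the moduli of its
coefficients does not depend on $L$.

Every product of propagators is the transition matrix over one period of a
periodic system, and so has spectral radius at most one. Since $\Pi$ has
rank one, for all $k$,
\[
|p_\eps^\top\mathcal T^Lu_\eps|^k=\bigl|\tr[(\Pi\mathcal K_L)^k]\bigr|
\le\Gamma^k\,\nu\,(\dim X)^L .
\]
Thus $|p_\eps^\top\mathcal T^Lu_\eps|\le\Gamma$ for all $L\ge1$. The
Laurent series at infinity of the function in the lemma therefore converges
for $|z|>1$.
\end{proof}

To prove the proposition, we find $x$ and $\varphi$ as above and
$2\times2$ matrices $G_\tau$, finitely many of them nonzero, such that
\begin{equation}\label{eq:test}
\mu(G_\tau)\le0,\qquad\varphi(G_\tau x)=0,\qquad
\beta:=\sum_{\tau,\tau'}W(\tau,\tau')\,\varphi(G_\tau G_{\tau'}x)>0 .
\end{equation}
If \eqref{P2} fails for $\xi$, use the $\ell_2$-norm with
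$G_\tau=\xi_\tau\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$
and $x=\varphi^\top=(1,0)^\top$. If $W(\tau,\tau')<0$ for some
$\tau<\tau'$, use either row below, with all other matrices zero:
\begin{align*}
\ell_1:&\quad
G_\tau=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad
G_{\tau'}=\begin{bmatrix}-1&0\\1&0\end{bmatrix},\quad
x=\begin{bmatrix}1\\0\end{bmatrix},\quad
\varphi=\begin{bmatrix}1&1\end{bmatrix},\\
\ell_\infty:&\quad
G_\tau=\begin{bmatrix}-1&1\\0&0\end{bmatrix},\quad
G_{\tau'}=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad
x=\begin{bmatrix}1\\1\end{bmatrix},\quad
\varphi=\begin{bmatrix}1&0\end{bmatrix}.
\end{align*}
In both rows $\beta=-W(\tau,\tau')$.

The kernel $W$ is invariant under integer shifts. So we may assume that the
nonzero $G_\tau$ have $\tau\in(d,N-d)$. Fix $N$ to be a large prime, so
that $1$ is a simple eigenvalue of $V^N$. Let $\eps\le r/2$ and
$t:=r/(2\max_\tau\|G_\tau\|)$. Linear interpolation gives a block with
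$Z(\tau)=-\eps I+tG_\tau$ at the stage times.

The matrix $\mathcal T$ is analytic in $(\eps,t)$ near zero. At $\eps=0$,
its terms linear in $t$ vanish by \eqref{eq:test}, so
$\mathcal T=V^N+O(t^2)$. Still at $\eps=0$, start from $u\otimes x$. The
stages then satisfy $y_a=x+t\sum_{a'}g_{aa'}G_{\tau_{a'}}y_{a'}$, and
\[
p^\top\mathcal Tu=1+t\sum_ab_a\,\varphi(G_{\tau_a}y_a)=1+\beta t^2+O(t^3).
\]
Consequently $\mathcal T$ has a simple eigenvalue
$1+\beta t^2+O(\eps+t^3)$. Its eigenvectors are close to $u$ and $p$, so it
is a pole of the function in Lemma~\ref{lem:amp}. On the range
\eqref{eq:range} we have $\eps\le r^2/c_0$. For large $c_0$ and small
$r_0$, the pole exceeds one, and the method diverges. \qed

\subsection{Proof of Proposition~\ref{prop:C}}\label{app:C}

The kernel $W$ is bounded, invariant under integer shifts, and zero for
$\tau'-\tau\ge2d$. For $\re\omega>0$, define
\[
\widehat W(\omega):=\sum_{\tau\in[0,1)}\sum_{\tau'}
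W(\tau,\tau')e^{-\omega(\tau-\tau')},\qquad
H(\omega):=\sum_{\tau\in[0,1)}\sum_{\tau'}
W(\tau,\tau')e^{-\omega|\tau-\tau'|}.
\]
Summing a geometric series gives $\widehat W(\omega)=b^\top Q(\omega)\one$,
where
\[
Q(\omega):=e^{-\omega[c]}\bigl(A+U(e^\omega I-V)^{-1}B\bigr)e^{\omega[c]} .
\]
So $\widehat W$ extends meromorphically to the plane. Since
$Uup^\top B=\one b^\top$, it has at most a simple pole at $2\pi\ii k$, for
$k\in\bZ$, with residue $|\beta_k|^2$. Here
\[
\beta_k:=\sum_jb_je^{-2\pi\ii kc_j},\qquad\beta_0=1 .
\]

(Expansion at zero) Put $\omega=\log\zeta(z)$ for small $z\ne0$. By
consistency, $M(z)$ has an eigenvector $u+zv+O(z^2)$ for $\zeta(z)$. The
associated stage vector is $y=\one+zc+O(z^2)$. Hence
$\tilde y:=e^{-\omega[c]}y$ equals $\one+O(\omega^2)$, and \eqref{eq:glm}
gives $\tilde y=zQ(\omega)\tilde y$. Moreover
$zQ(\omega)=\one b^\top+O(\omega)$, so $b^\top(I-zQ)=O(\omega)$. Therefore
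\[
1-z\widehat W(\omega)=b^\top(I-zQ)(\one-\tilde y)=O(\omega^3).
\]
Together with \eqref{eq:C}, this shows that
\begin{equation}\label{eq:exp}
\widehat W(\omega)=\frac1\omega+C\omega+O(\omega^2).
\end{equation}

(Use of \eqref{P1}) The difference
\[
\widehat W(\omega)-H(\omega)=2\sum_{\tau\in[0,1)}\sum_{\tau'>\tau}
W(\tau,\tau')\sinh(\omega(\tau'-\tau))
\]
is a finite sum. So $H$ has the same poles and residues as $\widehat W$,
and $\widehat W(\omega)\ge H(\omega)$ for real $\omega>0$.

(Use of \eqref{P2}) For $\re\omega>0$, the function $\re e^{-\omega|t|}$ is
positive definite on $\bR$. On the stage times in $[0,N)$, the matrix with
entries $\re e^{-\omega|\tau-\tau'|}$ is thus a sum of matrices
$\xi\xi^\top$. Apply \eqref{P2} to each, divide by $N$, and let
$N\to\infty$. This gives $\re H\ge0$ on the right half-plane. By the
Riesz--Herglotz theorem,
\[
\re H(\omega)=\alpha\re\omega+\int_\bR\re\frac1{\omega-\ii t}\,d\mathfrak m(t),
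\]
where $\alpha\ge0$ and $\mathfrak m$ is a nonnegative measure with
$\mathfrak m(\{t\})=\lim_{\delta\downarrow0}\delta H(\delta+\ii t)$.
Keeping only the atoms at $2\pi k$, we obtain, for real $\omega>0$,
\[
\widehat W(\omega)\ge H(\omega)\ge\frac1\omega
+\sum_{k\ne0}\frac{|\beta_k|^2\,\omega}{\omega^2+4\pi^2k^2}.
\]
Comparison with \eqref{eq:exp} as $\omega\downarrow0$ gives
$C\ge\sum_{k\ne0}|\beta_k|^2/(4\pi^2k^2)$.

(Counting stages) By Parseval's identity, the last sum is $\int_0^1\psi^2$,
where $\psi$ is the $1$-periodic function of mean zero whose derivative on
the circle is $\sum_jb_j\delta_{c_j}-1$. The nodes cut the circle into at
most $s$ arcs, with lengths $l_j$ that sum to one. On each arc, $\psi$ is
affine with slope $-1$. Hence
\[
C\ge\int_0^1\psi^2\ge\sum_j\frac{l_j^3}{12}\ge\frac1{12s^2}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

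(Proof of (i)) Here $C=0$. By Proposition~\ref{prop:C}, either \eqref{P1}
or \eqref{P2} fails, and Proposition~\ref{prop:sign} applies.

(Proof of (ii)) On the stated range, $r\kappa\ge48s^2/r$, which exceeds any
fixed $c_0$ if $r_0$ is small. By Propositions~\ref{prop:sign}
and~\ref{prop:C}, we may therefore assume that $C\ge1/(12s^2)$. The range
then implies $\eps\le Cr^3/(2+\eta)^2$. If the claim is false, there is a
sequence without divergence along which
\[
r\to0,\qquad\eps/r^3\to\eps_0<C/4 .
\]

We use the growth that dispersion causes in the maximum norm;
compare~\cite{T65}. Let $X$ be the real trigonometric polynomials of degree
at most two, with the maximum norm, and let $G:=\frac12\,d/d\vartheta$.
Translations are isometries, so $\mu(G)=0$. Bernstein's inequality gives
$\|G\|\le1$. Also $G$ is diagonalizable over $\mathbb C$, and
$e^{4\pi G}=I$. Let $\varphi$ be evaluation at zero, and put
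\[
x(\vartheta):=1-\tfrac23(1-\cos\vartheta)(1-\sin\vartheta).
\]
The product $(1-\cos\vartheta)(1-\sin\vartheta)$ lies between $0$ and
$(1+1/\sqrt2)^2<3$. Hence $\|x\|=\varphi(x)=1$. Moreover
$\varphi(G^3x)=x'''(0)/8=1/4$. So we can fix a small $\alpha>0$ with
\[
\varrho:=e^{-\alpha\eps_0}\,\varphi\bigl(e^{\alpha CG^3}x\bigr)>1 .
\]

Put $t:=r-\eps$. Choose $N$ such that $Nr^3\to\alpha$ and the distance from
$Nt$ to $4\pi\bZ$ is at most $t$. Consider the block
$-\eps I+\chi_N(\tau)tG$. On an eigenvector of $G$ with eigenvalue
$\gamma$, its propagator is \eqref{eq:prop} with $z=t\gamma$.

The method does not diverge on the constant system $tG-\eps I$, so
$M(t\gamma-\eps)$ has spectral radius at most one. This matrix tends to
$V$, whose unimodular eigenvalues are simple. Its powers are therefore
bounded uniformly along the sequence. Its eigenvector for
$\zeta(t\gamma-\eps)$ tends to $u$, and by \eqref{eq:C},
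\[
\zeta(t\gamma-\eps)^{N-N_0}\to e^{-\alpha\eps_0+\alpha C\gamma^3}.
\]
It follows that $\mathcal T$ is bounded and $\mathcal Tu\to\varrho u$.

Pass to a subsequence along which $\mathcal T$ converges. On a sufficiently
small circle around $\varrho$, the functions
$p_\eps^\top(zI-\mathcal T)^{-1}u_\eps$ converge uniformly to
$1/(z-\varrho)$. So they eventually have a pole inside this circle, which
contradicts Lemma~\ref{lem:amp}. \qed

\subsection{Proof of Theorem~\ref{thm:rk}}\label{app:rk}

(Upper bound) If \eqref{P1} or \eqref{P2} fails, then $r_*=O(1/\kappa)$ by
Proposition~\ref{prop:sign}. So we may assume that $C\ge1/(12s^2)$. Let
\[
G:=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad\text{so that}\quad
G^2+G+I=0,\quad G^3=I .
\]
Fix $\eta>0$, and define two norms on $\bR^2$ by
\[
|x|_0:=\sup_{t\ge0}|(e^{tG}x)_1|,\qquad
\|x\|:=\max\Bigl\{|x|_0,\ \frac{|Gx|_0}{1+\eta},\
\frac{|G^2x|_0}{1+\eta}\Bigr\}.
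\]
In the second norm, $\mu(G)\le0$. Also $\|G\|\le1+\eta$, because $G^3=I$.

We claim that $\|e^{tG}\|=1$ for small $t\ge0$. Let $x_0:=(1,0)^\top$ and
$g(t):=(e^{tG}x_0)_1$. The vector $(g,g',g'')$ starts at $(1,0,-1)$ and
satisfies
\[
(g,g',g'')'=(-g-g'',\ -g'-g,\ -g''-g').
\]
The matrix of this system has $\ell_\infty$ log norm zero. So
$|g|,|g'|,|g''|\le1$ on $[0,\infty)$. On a short interval $[-t_0,0]$, we
still have $|g|\le1$, because zero is a local maximum, and
$|g'|,|g''|\le1+\eta$ by continuity. Thus $\|e^{-tG}x_0\|=1$ for
$0\le t\le t_0$, which proves the claim.

Now take $r=\Lambda\kappa^{-1/2}$ with $\Lambda$ fixed, so that
$\eps=r^3/\Lambda^2$. With $t:=(r-\eps)/(1+\eta)$, the matrix
$Z:=tG-\eps I$ is admissible. By \eqref{eq:C} and $G^3=I$,
\[
R(Z)=(1-\eps+Ct^3)\,e^{tG}+O(r^4).
\]
Its norm exceeds one for large $\kappa$ if $C\Lambda^2>(1+\eta)^3$. Since
$\eta$ is arbitrary, $\limsup\sqrt\kappa\,r_*\le C^{-1/2}\le\sqrt{12}\,s$.

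(Attainment) The implicit midpoint method has
$R(z)=1+\sum_{k\ge1}2^{1-k}z^k$, and $2^{1-k}\ge1/k!$. For admissible $Z$
and small $r$, it follows that
\[
\|R(Z)\|\le\|e^Z\|+R(r)-e^r\le1-\eps+\frac{\eps^2}2+\frac{r^3}{12}+O(r^4).
\]
If $\Lambda^2<12$ and $\kappa$ is large, the right side is less than one
for all $0<r\le\Lambda\kappa^{-1/2}$. Applying Lemma~\ref{lem:lin} to each
of $s$ substeps gives $\liminf\sqrt\kappa\,r_*\ge\sqrt{12}\,s$.

(Classification) Theorem~\ref{thm:exact} and \eqref{eq:sharp} show that
$q\le2$, and that $r_*\asymp\kappa^{-1/2}$ if $q=2$.
Theorem~\ref{thm:glm}(i) excludes this case at order three or higher.

If $q=1$, then $r_*\gtrsim1/\kappa$. Suppose that
$\limsup\kappa r_*=\infty$. Then \eqref{eq:star} holds with $m=1$. Order
two gives $\E T\to1$ and $\E T^2\to2b^\top c=1$. So $T\to1$ in mean square,
and $T^2$ is uniformly integrable. A subsequential limit satisfies
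\eqref{eq:mom} with $m=2$, a contradiction. Hence $r_*\asymp1/\kappa$.

If $q=0$, then some $b_i$ is negative. The scalars $Z_i=-r$ and $Z_j=-\eps$
for $j\ne i$ give
\[
K(Z)=1+r\Bigl(|b_i|-\frac{1+|b_i|}\kappa\Bigr)+O(r^2).
\]
By Lemma~\ref{lem:lin}, $r_*(\kappa)=0$ for $\kappa>1+1/|b_i|$. \qed

\end{document}
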